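# Optimal $L^p$ estimation for a smoothed continuous-discrete density with hidden labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Zeng, and Wang convert a continuous-discrete density into a bivariate density $f_*$ and estimate it by wavelets. Over Besov balls $B^s_{r,q}$ with $s>2/r$, they reach the one-dimensional rate $n^{-s/(2s+1)}$ in $L^p$, up to logarithms, for $p\le(2s+1)r$. Their estimators use the discrete labels. This paper determines what can be achieved from a sample of $f_*$ itself. We consider compactly supported mixtures of a fixed number $m\ge2$ of product densities on $\mathbb R^d$, $d\ge 2$, lying in a sufficiently large ball of $B^s_{r,q}$ with $s>d/r$. We find the minimax $L^p$ risk up to constants for every $1\le p<\infty$. The one-dimensional rate survives if and only if $p\le(2s+1)/(s+1/r)$. A new, dimension-dependent exponent then holds up to $p=(2s/d+1)r$, where the unstructured sparse rate takes over. Neither elbow costs an additional logarithm, and the rates are attained adaptively in the Besov parameters.

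**Keywords:** Wavelets; Continuous-discrete density; Hidden label; Low rank; Minimax lower bound

## 1 Introduction

### 1.1 Introduction

Many statistical models combine a continuous variable $X$ with a label $Y\in\{1,\dots,m\}$. Let $f(x,v)$ be their joint density. Following Chesneau, Dewan, and Doosti [4], Hu, Zeng, and Wang [9] estimate

$$f_*(x,y)=\sum_{v=1}^m f(x,v)\,u(y,v),\tag{1.1}$$

where the weights $u(\cdot,v)$ are smooth probability densities. Suppose that $f_*$ has compact support and lies in a ball of $B^s_{r,q}(\mathbb R^2)$ with $r,q<\infty$ and $s>2/r$, and that $X$ has a bounded density. Then their thresholding estimator has $L^p$ error $n^{-\alpha_*}$ up to logarithms, where

$$\alpha_*=\min\Big\{\frac{s}{2s+1},\ \frac{s-\frac2r+\frac2p}{2(s-\frac2r)+1}\Big\}.\tag{1.2}$$

The proof needs only the bound $|u|\le2$ on the weights. Although $f_*$ has two variables, the first exponent is one-dimensional.

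Two experiments occur in [9]. The estimators are computed from copies of $(X,Y)$, while the lower bound is argued for samples from a density on $\mathbb R^2$. Now $f_*$ is itself the density of $(X,Z)$, where $Z$ is drawn from $u(\cdot,Y)$. In a series system, for instance, one may record the failure time $X$ and a diagnostic reading $Z$ without learning which component $Y$ failed. It is therefore natural to ask how much of (1.2) is due to the labels, and how much to the form (1.1).

We study this question in any dimension $d\ge2$. The observations $\mathbf X_1,\dots,\mathbf X_n$ are i.i.d. with density

$$f(x_1,\dots,x_d)=\sum_{v=1}^m\pi_v\prod_{i=1}^dg_{v,i}(x_i),\tag{1.3}$$

where the probabilities $\pi_v$ and the densities $g_{v,i}$ are unknown. This is also called the multi-view model.

Earlier work shows that this structure removes the curse of dimensionality for $L^1$ and $L^2$ loss. Vandermeulen and Ledent [16] obtain the $L^1$ rate $n^{-1/3}$, up to logarithms, for Lipschitz components. Chhor, Klopp, and Tsybakov [5] take $d=2$ and require only $f$ itself to be Hölder of order $s\le1$. They determine the minimax $L^1$ rate up to logarithms, including its dependence on $m$. Peng, Khoo, and Wang [12] obtain one-dimensional $L^2$ rates for Sobolev densities of low rank, and Tang et al. [13] treat discrete multi-view distributions. We know of no minimax result for general $L^p$ loss.

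This paper gives the exact rate for fixed $m$, $s>d/r$, and all $1\le p<\infty$. A single hidden binary label brings the dimension back as soon as $p>(2s+1)/(s+1/r)$. For $d=2$, this is exactly the range in which (1.2) cannot be extended to unlabelled data.

### 1.2 Notations and definitions

Fix integers $d,m\ge2$ and a number $Q>1$, and let $n\ge3$. We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also $B\lesssim A$. Constants may depend on the fixed parameters and on the wavelet, but not on $n$, the levels, or the functions considered.

Let $\phi,\psi$ be a Daubechies scaling function and wavelet of class $C^\tau$, with $\tau$ an integer. Put $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$, and define $\psi_{j,k}$ likewise. For $j\ge0$ let $P_j$ be the orthogonal projection onto the span of $\{\phi_{j,k}\}_k$, and let $P_j=0$ for $j<0$. Set

$$\Delta_j:=P_j-P_{j-1},\qquad \Delta_{j,i}:=P_{j-1}^{\otimes(i-1)}\otimes\Delta_j\otimes P_j^{\otimes(d-i)}\quad(1\le i\le d).$$

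Thus $\sum_i\Delta_{j,i}=P_j^{\otimes d}-P_{j-1}^{\otimes d}$.

Choose an integer $C_0$ and sets $\Lambda_j$ of $N_j:=C_02^j$ integers, containing every $k$ for which the support of $\phi_{j,k}$ or $\psi_{j,k}$ meets $[-Q,Q]$. A *side* of level $j\ge0$ is a nonempty subset of $\{\phi_{j,k}:k\in\Lambda_j\}$ or of $\{\psi_{j,k}:k\in\Lambda_j\}$. The *box* $S$ with sides $S_1,\dots,S_d$ is the orthonormal system $\{e_1\otimes\dots\otimes e_d:e_i\in S_i\}$. We write $\Pi_S$ for the orthogonal projection onto its span. On functions supported in $[-Q,Q]^d$, each nonzero $\Delta_{j,i}$ coincides with $\Pi_{S^{j,i}}$ for a box $S^{j,i}$ whose sides have level $j-1$ or $j$.

We use the following standard facts.

**Lemma 1.1** ([11])

(i) *If the sides of $S$ have levels $\nu_1,\dots,\nu_d$, then for $1\le t\le\infty$,*
$$\Big\|\sum_{e\in S}c_ee\Big\|_t\sim2^{(\nu_1+\dots+\nu_d)(\frac12-\frac1t)}\|c\|_t .$$
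*Moreover, $\|\Pi_Sg\|_\infty\le C_\phi\|g\|_\infty$ with $C_\phi$ independent of $S$.*

(ii) *If $0<s<\tau$, $1\le r\le t\le\infty$, and $1\le q\le\infty$, then*
$$\|\Delta_{j,i}f\|_t\lesssim2^{-j(s-\frac dr+\frac dt)}\|f\|_{B^s_{r,q}}.$$

(iii) *For $1\le p<\infty$ and $g\in L^p(\mathbb R^d)$, we have $g=\sum_j\sum_i\Delta_{j,i}g$ in $L^p$.*

(iv) *For $1<p<\infty$, $\bar p:=\max\{p,2\}$, and $a\in L^p(\mathbb R)$,*
$$\Big\|\sup_j|P_ja|\Big\|_p\lesssim\|a\|_p,\qquad\sum_j\|\Delta_ja\|_p^{\bar p}\lesssim\|a\|_p^{\bar p}.$$

Part (iv) follows from the Hardy–Littlewood and Littlewood–Paley inequalities.

Let $\mathcal F=\mathcal F^s_{r,q}(H,M)$ be the set of densities (1.3) that are supported in $[-Q,Q]^d$ and satisfy

$$\|f\|_{B^s_{r,q}}\le H,\qquad\|f\|_\infty\le M.$$

As in [5, 9], smoothness is imposed on the mixture and not on its components.

Let $\mathcal R_m$ be the union of all spaces $U_1\otimes\dots\otimes U_d$, where each $U_i$ is a space of dimension at most $m$ consisting of bounded functions supported in $[-Q,Q]$. Every term of (1.3) is at most $f$, so $\mathcal F\subset\mathcal R_m$. Also $\mathcal R_m-\mathcal R_m\subset\mathcal R_{2m}$.

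### 1.3 Main results

For $s>d/r$, define

$$\alpha_1:=\frac s{2s+1},\qquad\alpha_2:=\frac{s-\frac{d-1}r+\frac{d-1}p}{2(s-\frac{d-1}r)+d},\qquad\alpha_3:=\frac{s-\frac dr+\frac dp}{2(s-\frac dr)+d},$$

$$p_1:=\frac{2s+1}{s+1/r},\qquad p_2:=\Big(\frac{2s}d+1\Big)r.$$

The number $p_1$ lies between $2$ and $r$, and $1<p_1<p_2\le\infty$. Cross-multiplication shows that $\alpha_1\le\alpha_2$ exactly when $p\le p_1$, and $\alpha_2\le\alpha_3$ exactly when $p\le p_2$. Hence

$$\rho_n:=\max\Big\{n^{-\alpha_1},n^{-\alpha_2},\Big(\frac{\ln n}n\Big)^{\alpha_3}\Big\}\sim\begin{cases}n^{-\alpha_1},&p\le p_1,\\ n^{-\alpha_2},&p_1<p<p_2,\\ (\ln n/n)^{\alpha_3},&p\ge p_2.\end{cases}$$

We begin with the lower bound.

**Theorem 1.1** *Let $1\le r,q\le\infty$, $s>d/r$, and $1\le p<\infty$. There is $H_0=H_0(s,r,q,d,Q)$ such that, for $H>H_0$, $M>1$, and all large $n$,*

$$\inf_{\hat f_n}\sup_{f\in\mathcal F}E\|\hat f_n-f\|_p^p\gtrsim\rho_n^p.$$

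*For $d=2$, this remains true if $f$ is restricted to the form (1.1) with two equally likely labels, a fixed smooth density of $X$, and one pair of smooth weights with $0\le u\le1$. These weights depend on $n$ and may be known to the estimator.*

Next we construct an estimator that attains $\rho_n$. Let $\mathcal S_n$ be the set of boxes whose sides have levels $\nu_i\le j_1:=\lfloor\log_2n\rfloor$, and put

$$\omega(S):=\ln n+\sum_{i=1}^d\sharp S_i\,\ln\frac{eN_{\nu_i}}{\sharp S_i}.$$

For $S\in\mathcal S_n$, consider the set

$$\big\{\xi\in\Pi_S\mathcal R_{2m}:\ \|\xi\|_2=1,\ \|\xi\|_\infty\le\sqrt{n/\omega(S)}\big\}.\tag{1.4}$$

Let $\mathcal N_S$ be a maximal subset of it with pairwise $L^2$ distances greater than $1/2$. With $\hat c_\xi:=n^{-1}\lfloor\sum_{k=1}^n\xi(\mathbf X_k)\rfloor$ and the constant $T$ of Lemma 2.1, define

$$\mathcal C_n:=\big\{g\in\mathcal R_m:\ \|g\|_\infty\le M,\ |\langle g,\xi\rangle-\hat c_\xi|\le T\sqrt{\omega(S)/n}\ \text{ for all }S\in\mathcal S_n,\ \xi\in\mathcal N_S\big\},$$

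$$\mathcal D_n:=\big\{D\in\mathcal R_{2m}:\ \|\Pi_SD\|_2\le(4T+2C_\phi M)\sqrt{\omega(S)/n}\ \text{ for all }S\in\mathcal S_n\big\},$$

$$\Omega_n(g):=\sup_{D\in\mathcal D_n}\Big\{\Big\|\sum_{j,i}\min\{|\Delta_{j,i}D|,|\Delta_{j,i}g|\}\Big\|_p-\frac14\|D\|_p\Big\}\in[0,\infty].$$

Here $\mathcal C_n$ is a confidence set and $\mathcal D_n$ contains its differences. The functional $\Omega_n(g)$ measures how much of such a difference can be attributed to $g$. Choose

$$\hat f_n^{\rm ad}\in\mathcal C_n\quad\text{with}\quad\Omega_n(\hat f_n^{\rm ad})\le\inf_{g\in\mathcal C_n}\Omega_n(g)+\frac1n,\tag{1.5}$$

and put $\hat f^{\rm ad}_n=0$ if $\mathcal C_n$ is empty. The vector $(\hat c_\xi)$ takes finitely many values, so this choice is measurable. It does not involve $s,r,q$, or $H$.

**Theorem 1.2** *Let $1\le r,q\le\infty$, $d/r<s<\tau$, and $1\le p<\infty$. Then*

$$\sup_{f\in\mathcal F}E\|\hat f_n^{\rm ad}-f\|_p^p\lesssim\rho_n^p.$$

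*The same bound holds if (1.3) is replaced by the weaker assumption $f\in\mathcal R_m$.*

*Remark 1.1* Let $d=2$. For $p\le p_1$, the exponent (1.2) is attained without the labels, without the weights, and without a logarithmic loss. For $p>p_1$, we have $\min\{\alpha_2,\alpha_3\}<\alpha_*$. The second part of Theorem 1.1 concerns weights to which the upper bound proofs of [9] apply, so this polynomial loss is caused by hiding the label alone. For example, take $s=r=2$ and $p=4$. The exponent (1.2) is $2/5$, the optimal exponent with hidden labels is $7/20$, and that of a general bivariate density is $1/3$.

*Remark 1.2* The first elbow $p_1$ does not depend on $d$. It occurs even for Hölder balls ($r=q=\infty$), which have no elbow in the unstructured problem on a cube. For these balls and $p>2+1/s$, the optimal exponent is $(s+\frac{d-1}p)/(2s+d)$. Thus the one-dimensional rate found in [5] for $p=1$ extends exactly to $p\le2+1/s$.

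*Remark 1.3* The exponent $\alpha_3$ is the classical sparse exponent [6, 7]. In the Gaussian model without a rank constraint, the risk at the sparse elbow has an additional logarithmic factor for large $q$, because many levels contribute equally [8]. Here the rate is independent of $q$ at both elbows. Proposition 4.1 shows that bounded rank prevents this accumulation.

We do not claim that (1.5) can be computed efficiently. For $d=2$ there is a simple substitute, which uses $s,r,H$. Put $\lambda:=\sqrt{\ln n/n}$. For $2^j\le\lambda^{-2}$, let $B_{j,i}=(\langle f,e\rangle)_{e\in S^{j,i}}$, viewed as a matrix, and let $\hat B_{j,i}=(n^{-1}\sum_ke(\mathbf X_k))_{e\in S^{j,i}}$. By Lemma 1.1, every $f\in\mathcal F$ satisfies the entrywise bound $\|B_{j,i}\|_r\le C_1H2^{-j(s+1-2/r)}$. Consider the convex set of matrices $B$ with

$$\|B\|_r\le C_1H2^{-j(s+1-\frac2r)}\qquad\text{and, if }2^j\le\lambda^{-1},\qquad\|B-\hat B_{j,i}\|_\infty\le T'\lambda.\tag{1.6}$$

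Truncate the singular value decomposition of $\hat B_{j,i}$ to rank $m$, and take the Euclidean projection of the result onto this set (or zero if the set is empty). Let $\hat f_n^{\rm svd}$ be the function with these coefficients.

**Theorem 1.3** *Let $d=2$, $1\le r,q\le\infty$, $2/r<s<\tau$, and $1\le p<\infty$. For a sufficiently large constant $T'$,*

$$\sup_{f\in\mathcal F}E\|\hat f_n^{\rm svd}-f\|_p^p\lesssim(\ln n)^p\Big(\frac{\ln n}n\Big)^{p\min\{\alpha_1,\alpha_2,\alpha_3\}}.$$

## 2 Some lemmas

This section collects the tools for the proofs. Estimation through a finite family of tests goes back to Yatracos [18] and Birgé; see [2] for $L^2$ loss. Counting low-rank objects through their factors follows Candès and Plan [3]. Selecting a simplest function compatible with the data is the optimal recovery viewpoint of [8].

**Bernstein's inequality** (see [14]) Let $Z_1,\dots,Z_n$ be independent centered $a\times b$ random matrices with $\|Z_k\|_{\rm op}\le R$. Let $\sigma^2$ bound both $\|\sum EZ_kZ_k^\top\|_{\rm op}$ and $\|\sum EZ_k^\top Z_k\|_{\rm op}$. Then for $t>0$,

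$$P\Big\{\Big\|\sum_kZ_k\Big\|_{\rm op}\ge t\Big\}\le(a+b)\exp\Big(-\frac{t^2}{2(\sigma^2+Rt/3)}\Big).$$

The scalar inequality is the case $a=b=1$.

**Lemma 2.1** *There is $T=T(d,m,M,p)$ such that $P\{f\notin\mathcal C_n\}\lesssim n^{-p}$ for every density $f\in\mathcal R_m$ bounded by $M$. Moreover, $\mathcal C_n-\mathcal C_n\subset\mathcal D_n$.*

*Proof* The coefficient array of an element of (1.4) can be written as $(A_1\otimes\dots\otimes A_d)c$. Here $A_i$ is a $\sharp S_i\times2m$ matrix with $\|A_i\|_{\rm op}\le1$, and $c\in\mathbb R^{(2m)^d}$ has $\|c\|_2\le1$. This parametrization is $(d+1)$-Lipschitz with respect to the maximum of these norms. A volume comparison in the parameter space gives

$$\sharp\mathcal N_S\le(4d+5)^{2m\sum_i\sharp S_i+(2m)^d}\le e^{C_2\omega(S)},\qquad C_2=C_2(d,m).$$

For $\xi\in\mathcal N_S$, the variable $\xi(\mathbf X_1)-\langle f,\xi\rangle$ has variance at most $M$ and modulus at most $2\sqrt{n/\omega(S)}$. The rounding in $\hat c_\xi$ costs at most $1/n\le\sqrt{\omega(S)/n}$. By Bernstein's inequality,

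$$P\big\{|\hat c_\xi-\langle f,\xi\rangle|>T\sqrt{\omega(S)/n}\big\}\le2\exp\Big(-\frac{(T-1)^2\omega(S)}{2M+4T/3}\Big)\le2e^{-(C_2+p+2)\omega(S)}$$

for large $T$. Since $\sum_{k=1}^N\binom Nk(eN/k)^{-2k}\le\sum_{k\ge1}e^{-k}<1$, we obtain

$$P\{f\notin\mathcal C_n\}\le2\sum_{S\in\mathcal S_n}e^{-(p+2)\omega(S)}\le2n^{-p-2}(2j_1+2)^d\lesssim n^{-p}.$$

Now let $D\in\mathcal C_n-\mathcal C_n$ and $S\in\mathcal S_n$. Then $D\in\mathcal R_{2m}$ and $\|\Pi_SD\|_\infty\le2C_\phi M$. Suppose that $\|\Pi_SD\|_2>2C_\phi M\sqrt{\omega(S)/n}$, since otherwise there is nothing to prove. Then $\Pi_SD/\|\Pi_SD\|_2$ belongs to (1.4), so it lies within $1/2$ of some $\xi\in\mathcal N_S$. Hence

$$\tfrac12\|\Pi_SD\|_2\le\langle\Pi_SD,\xi\rangle=\langle D,\xi\rangle\le2T\sqrt{\omega(S)/n}.\qquad\square$$

For the analysis only, choose $j_0$ with $2^{j_0}\sim n^{1/(2d(2s+1))}$. The quantity $k\ln(eN/k)$ in the next lemma is familiar from the estimation of sparse matrices; see, for example, [10].

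**Lemma 2.2** *Let $D\in\mathcal D_n$. Then $|\langle D,e\rangle|\lesssim\lambda$ for all $e\in S\in\mathcal S_n$, and therefore*

$$\|\Delta_{j,i}D\|_\infty\lesssim\lambda2^{jd/2}\qquad(j\le j_1).\tag{2.1}$$

*Let $j_0\le j\le j_1$. If all sides of $S$ have level at most $j$ and size at most $k\le N_j$, then*

$$\|\Pi_SD\|_2^2\lesssim\frac kn\ln\frac{eN_j}k.\tag{2.2}$$

*Furthermore, for each fixed $2\le t<\infty$,*

$$\|\Delta_{j,i}D\|_t\lesssim n^{-1/2}\,2^{j(\frac d2-\frac{d-1}t)}.\tag{2.3}$$

*Proof* A box with one element has $\omega(S)\lesssim\ln n$. This gives the first assertion, and (2.1) follows from Lemma 1.1(i).

The function $k\mapsto k\ln(eN_j/k)$ increases on $[1,N_j]$, and $\ln n\lesssim\ln(eN_j)$ for $j\ge j_0$. Thus $\omega(S)\lesssim k\ln(eN_j/k)$, which proves (2.2).

Let $c_1\ge c_2\ge\cdots$ be the moduli of the coefficients of $D$ in $S^{j,i}$, padded with zeros. For $k\le N_j$, the $k$ largest lie in a box with sides of size at most $k$. So (2.2) yields

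$$c_k^2\lesssim\frac1n\ln\frac{eN_j}k\quad(k\le N_j),\qquad\sum_kc_k^2\lesssim\frac{N_j}n.$$

Consequently,

$$\sum_kc_k^t\lesssim n^{-t/2}\sum_{k\le N_j}\Big(\ln\frac{eN_j}k\Big)^{t/2}+n^{-(t-2)/2}\sum_{k>N_j}c_k^2\lesssim N_jn^{-t/2}.$$

Now (2.3) follows from Lemma 1.1(i). $\square$

Call $p$ *critical* if $p=p_1$ and $r\ne2$, or if $p=p_2$.

**Lemma 2.3** *Let $s>d/r$ and $\varepsilon>0$. Let $F_j$, for $j$ in a set of nonnegative integers, be functions supported in a fixed cube. Assume that*

$$\|F_j\|_t\lesssim2^{-j(s-\frac dr+\frac dt)}\ \ (r\le t\le\infty),\qquad\|F_j\|_t\lesssim\varepsilon2^{j(\frac d2-\frac{d-1}t)}\ \ (2\le t<\infty),\qquad\|F_j\|_\infty\lesssim\lambda2^{jd/2},$$

*where the constants may depend on $t$. Let $\rho$ equal $\varepsilon^{2\alpha_1}$, $\varepsilon^{2\alpha_2}$, or $\lambda^{2\alpha_3}$ according as $p\le p_1$, $p_1<p<p_2$, or $p\ge p_2$. Then $\sup_j\|F_j\|_p\lesssim\rho$. If $p$ is not critical, then $\sum_j\|F_j\|_p\lesssim\rho$.*

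*Proof* In each zone we apply Hölder's inequality with a parameter $\theta\in(0,1)$.

Let $p\le p_1$. Whenever $\frac1p\ge\frac\theta2+\frac{1-\theta}r$,

$$\|F_j\|_p\lesssim\|F_j\|_2^\theta\|F_j\|_r^{1-\theta}\lesssim\rho\,\big(\varepsilon2^{j(s+\frac12)}\big)^{\theta-2\alpha_1}.$$

At $\theta=2\alpha_1$, the condition reads $p\le p_1$. If $r=2$, it holds for every $\theta$.

Let $p_1<p<p_2$. Whenever $\frac{1-\theta}r<\frac1p<\frac\theta2+\frac{1-\theta}r$, there is $t\in(2,\infty)$ with $\frac1p=\frac\theta t+\frac{1-\theta}r$, and

$$\|F_j\|_p\le\|F_j\|_t^\theta\|F_j\|_r^{1-\theta}\lesssim\rho\,\big(\varepsilon2^{j(s-\frac{d-1}r+\frac d2)}\big)^{\theta-2\alpha_2}.$$

At $\theta=2\alpha_2$, the two conditions read $p<p_2$ and $p>p_1$.

Let $p\ge p_2$. Whenever $(1-\theta)p\ge r$,

$$\|F_j\|_p\le\|F_j\|_\infty^\theta\|F_j\|_{(1-\theta)p}^{1-\theta}\lesssim\rho\,\big(\lambda2^{j(s-\frac dr+\frac d2)}\big)^{\theta-2\alpha_3}.$$

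At $\theta=2\alpha_3$, the condition reads $p\ge p_2$.

In each zone the relevant exponent $\alpha$ satisfies $0<2\alpha\le2\alpha_1<1$. Taking $\theta=2\alpha$ proves the first claim. If $p$ is not critical, both values $\theta=2\alpha\pm\delta$ are admissible for some $\delta>0$. Then $\|F_j\|_p\lesssim\rho\min\{z_j^\delta,z_j^{-\delta}\}$, where $z_j$ is geometric with a fixed ratio greater than $1$. Summation proves the second claim. $\square$

For critical $p$ we need a form of the $J$-method of real interpolation [1]. We include its short proof.

**Lemma 2.4** *Let $1\le t_0<p<t_1\le\infty$, and let $(w_j)_{j\in\mathbb Z}$ be a positive geometric sequence with fixed ratio $\eta\ne1$. Suppose that finitely many functions $F_j$ satisfy $\|F_j\|_t\lesssim\rho w_j^{1/t-1/p}$ for $t=t_0,t_1$. Then for each fixed $\theta\in(0,1)$,*

$$\Big\|\sum_jF_j\Big\|_p^p\lesssim\rho^{p\theta}\sum_j\|F_j\|_p^{p(1-\theta)}.$$

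*Proof* After reversing the index if necessary, $\eta>1$. Put $c_j:=\rho^\theta\|F_j\|_p^{1-\theta}$ and $1/t_i':=\theta/t_i+(1-\theta)/p$. Then $t_0'<p<t_1'$, and Hölder's inequality gives $\|F_j\|_{t_i'}\lesssim c_jw_j^{1/t_i'-1/p}$.

Let $F^*$ be the decreasing rearrangement of $|\sum_jF_j|$. Splitting the sum at $k\in\mathbb Z$ and applying Chebyshev's inequality to each part, we get

$$w_k^{1/p}F^*(2w_k)\le w_k^{\frac1p-\frac1{t_0'}}\sum_{j\le k}\|F_j\|_{t_0'}+w_k^{\frac1p-\frac1{t_1'}}\sum_{j>k}\|F_j\|_{t_1'}\lesssim\sum_jc_j\eta^{-\delta|j-k|}$$

for some $\delta>0$. Since $\int_0^\infty(F^*)^p\lesssim\sum_kw_kF^*(2w_k)^p$, Young's convolution inequality finishes the proof. $\square$

**Lemma 2.5** *Let $1<p<\infty$. Every $D\in\mathcal R_{2m}$ is a sum of at most $(2m)^d$ terms $c\,a_1\otimes\dots\otimes a_d$ with $\|a_i\|_p=1$ and $|c|\le\|D\|_p$.*

*Proof* Let $D\in U_1\otimes\dots\otimes U_d$. By Auerbach's lemma [17], each $U_i\subset L^p$ has a basis of unit vectors whose coordinate functionals have norm $1$. By the Hahn–Banach theorem, these functionals are represented by unit vectors of $L^{p/(p-1)}$. Each coefficient of $D$ in the product basis is the integral of $D$ against a product of such vectors. Hölder's inequality bounds it by $\|D\|_p$. $\square$

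The lower bound rests on two classical results.

**Lemma 2.6** (Varshamov–Gilbert, [15, Lemma 2.9]) *For $k\ge8$, there are more than $2^{k/8}$ points of $\{0,1\}^k$ with pairwise Hamming distances at least $k/8$.*

**Lemma 2.7** (Fano's method, [15, Theorem 2.5]) *Suppose that $L+1\ge3$ densities have pairwise $L^p$ distances at least $2\delta$, and that their $n$-fold products have pairwise Kullback divergences at most $\frac1{16}\ln L$. Then for every estimator $\hat f_n$, one of these densities $f$ satisfies $P_f\{\|\hat f_n-f\|_p\ge\delta\}\ge\frac14$.*

## 3 Proofs of lower bounds

We place bumps on the whole cube, along a line, or at a single point. The first and third choices are product versions of the usual dense and sparse families. The second produces $\alpha_2$.

*Proof of Theorem 1.1* Fix a smooth density $g_0\le1$ that is supported in $[-Q,Q]$ and equals $1/2$ on $[0,1]$. Put $f_0:=g_0^{\otimes d}$ and $H_0:=\|f_0\|_{B^s_{r,q}}$. Let $\kappa\ne0$ be smooth and compactly supported in $(0,1)$, with $|\kappa|\le1$. Assume that either $\kappa\ge0$ or $\int\kappa=0$.

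For an even integer $N\ge16$ and $I\subset\{0,\dots,N-1\}$, write $\kappa_I(x):=\sum_{k\in I}\kappa(Nx-k)$. Apply Lemma 2.6 in dimension $N/2$, and associate with each resulting point $\epsilon$ the set $\{2k+\epsilon_k:0\le k<N/2\}$. This gives a family $\mathcal I_N$ of more than $2^{N/16}$ sets of size $N/2$, whose symmetric differences have size at least $N/8$.

In each of the following three cases, $I$ varies and $I'$ is fixed. We put $V:=\sharp I\,(\sharp I')^{d-1}N^{-d}$.

| Case | Range of $I$ | $I'$ | $V$ | Order of $N$ |
|---|---|---|---|---|
| cube | $\mathcal I_N$ | $\{0,\dots,N-1\}$ | $1/2$ | $n^{1/(2s+1)}$ |
| line | $\mathcal I_N$ | $\{0\}$ | $N^{1-d}/2$ | $n^{1/(2(s-(d-1)/r)+d)}$ |
| point | all singletons | $\{0\}$ | $N^{-d}$ | $(n/\ln n)^{1/(2(s-d/r)+d)}$ |

With a small constant $c_0>0$, define

$$A:=c_0N^{-s}V^{-1/r},\qquad b_I:=A\,\kappa_I\otimes\kappa_{I'}^{\otimes(d-1)},\qquad f_I:=(1-\pi)f_0+b_I,$$

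where $\pi:=\int b_I\in[0,A]$ does not depend on $I$.

We first check that $f_I\in\mathcal F$. Since $A\le c_0N^{-(s-d/r)}\to0$, for large $n$ each $f_I$ is a density bounded by $M$, and $f_I\ge2^{-d-1}$ on $[0,1]^d$. Fix an integer $k>s$. The bumps have disjoint supports, so $\|b_I\|_r\lesssim AV^{1/r}$ and $\|b_I\|_{W^k_r}\lesssim AN^kV^{1/r}$. The interpolation inequality for Besov norms [1] gives

$$\|b_I\|_{B^s_{r,q}}\lesssim\|b_I\|_r^{1-s/k}\|b_I\|_{W_r^k}^{s/k}\lesssim c_0.$$

Hence $\|f_I\|_{B^s_{r,q}}\le H$ for small $c_0$. If we take $\kappa\ge0$, then $f_I$ is a mixture of two product densities, and so $f_I\in\mathcal F$.

In each case, distinct sets $I,\tilde I$ satisfy $\sharp I/4\le\sharp(I\triangle\tilde I)\le2\,\sharp I$. Therefore $\|f_I-f_{\tilde I}\|_t\sim AV^{1/t}$ for $t=2,p$. Also $f_I=f_{\tilde I}$ outside $[0,1]^d$. The Kullback divergence of the $n$-fold products is thus at most

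$$n\int_{[0,1]^d}\frac{(f_I-f_{\tilde I})^2}{f_{\tilde I}}\lesssim nA^2V=c_0^2\,nN^{-2s}V^{1-2/r}.$$

By the choice of $N$, the right-hand side has order $c_0^2N$ in the first two cases and $c_0^2\ln N$ in the third. So Lemma 2.7 applies when $c_0$ is small. The separation has order $N^{-s}V^{1/p-1/r}$, which in the three cases is

$$N^{-s}\sim n^{-\alpha_1},\qquad N^{-(s-\frac{d-1}r+\frac{d-1}p)}\sim n^{-\alpha_2},\qquad N^{-(s-\frac dr+\frac dp)}\sim\Big(\frac{\ln n}n\Big)^{\alpha_3}.$$

Choosing the case with the largest separation proves the first assertion.

For the second assertion, let $d=2$ and take $\int\kappa=0$. Then $\pi=0$ and

$$f_I(x,y)=\sum_{v=1}^2\frac{g_0(x)+2(-1)^vA\kappa_I(x)}2\;u(y,v),\qquad u(y,v):=g_0(y)+\frac{(-1)^v}2\kappa_{I'}(y).$$

For large $n$ this has the form (1.1). Both labels have probability $1/2$, and $X$ has density $g_0$. The weights are smooth densities with values in $[0,1]$, and they do not depend on $I$. The estimates above apply without change. $\square$

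## 4 Proofs of upper bounds

Throughout this section, $f\in\mathcal R_m$ is a density with $\|f\|_\infty\le M$ and $\|f\|_{B^s_{r,q}}\le H$, where $d/r<s<\tau$. The main step is a deterministic estimate.

**Proposition 4.1** *There is a constant $C$ such that, for all $D\in\mathcal D_n$ and $1\le i\le d$,*

$$\Big\|\sum_{j=j_0}^{j_1}\min\{|\Delta_{j,i}D|,|\Delta_{j,i}f|\}\Big\|_p\le C\rho_n+\frac1{4d}\|D\|_p.$$

*Proof* For $j_0\le j\le j_1$, write

$$D_j:=\Delta_{j,i}D,\qquad h_j:=|\Delta_{j,i}f|,\qquad F_j:=\min\{|D_j|,h_j\}.$$

By Lemmas 1.1(ii) and 2.2, Lemma 2.3 applies with $\varepsilon=n^{-1/2}$, and its quantity $\rho$ is at most $\rho_n$. This settles every noncritical $p$. Two cases remain, and in both $1<p<\infty$.

*Case A: $p=p_1$ and $r\neq2$.* Put $t_0:=\min\{2,r\}$ and $t_1:=\max\{2,r\}$. Define $w_j$ by $w_j^{1/2-1/r}=n^{-1/2}2^{j(s+1/2)}$. Since $\frac1p=\alpha_1+\frac{1-2\alpha_1}r$,

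$$2^{-js}=\rho w_j^{\frac1r-\frac1p},\qquad n^{-1/2}2^{j/2}=\rho w_j^{\frac12-\frac1p}.\tag{4.1}$$

*Case B: $p=p_2$.* Put $t_0:=r$, $t_1:=\infty$, and $w_j:=\lambda^{-r}2^{-jdp/2}$. Since $2\alpha_3=1-r/p$,

$$2^{-js}=\rho w_j^{\frac1r-\frac1p},\qquad\lambda2^{jd/2}=\rho w_j^{-\frac1p}.\tag{4.2}$$

In both cases the $F_j$ satisfy the assumptions of Lemma 2.4. We shall show that only a few of the norms $\|F_j\|_p$ can be large.

Write $x$ for the $i$th coordinate and $y\in\mathbb R^{d-1}$ for the others. Fix an integer $l\ge1$. Let $E_j$ be obtained from $D$ by applying $\Delta_j$ in $x$ and $P_{j-l}$ in every other coordinate, and put $G_j:=\min\{|E_j|,h_j\}$. Then

$$F_j\le|D_j-E_j|+G_j.\tag{4.3}$$

Let $\eta$ be the ratio of $(w_j)$, and fix an integer $C_3$ with $\max\{\eta,1/\eta\}^{C_3}\ge8$. Let $J\subset[j_0,j_1]$ be any nonempty set of integers that are congruent modulo $C_3l$. The constants below, including $c>0$, do not depend on $l$ or $J$.

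**Step 1.** *There are pairwise disjoint sets $W_j\subset\mathbb R^{d-1}$, $j\in J$, such that*

$$\|G_j1_{\{y\notin W_j\}}\|_p\lesssim2^{-cl}\rho.\tag{4.4}$$

If $l>j$, then $E_j=0$ and we take all sets attached to $j$ to be empty. So assume $l\le j$.

In Case B, Lemmas 2.2 and 1.1(i) give $\|E_j\|_\infty\lesssim2^{-l/2}\lambda2^{jd/2}$. By (4.2),

$$\|G_j\|_p\le\|E_j\|_\infty^{1-r/p}\|h_j\|_r^{r/p}\lesssim2^{-cl}\rho,$$

and we may take $W_j=\emptyset$.

In Case A, $E_j$ is an orthogonal projection of $D_j$. Hence (2.3) and (4.1) give

$$\|E_j\|_2\lesssim\rho w_j^{\frac12-\frac1p},\qquad\|h_j\|_r\lesssim\rho w_j^{\frac1r-\frac1p}.\tag{4.5}$$

Write $E_j(x,y)=\sum_{\mu\in\Lambda_{j-1}}\psi_{j-1,\mu}(x)b_\mu(y)$, and put $k:=N_{j-l}=2^{-l}N_j$. Split $E_j=E_j'+E_j''$, where $E_j'$ contains the $k$ terms with the largest $\|b_\mu\|_2$. Then $E_j'=\Pi_SD$ for a box whose sides have size $k$. By (2.2), $\|E_j'\|_2^2\lesssim lk/n$. Hölder's inequality and (4.1) now yield

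$$\|\min\{|E_j'|,h_j\}\|_p\le\|E_j'\|_2^{2\alpha_1}\|h_j\|_r^{1-2\alpha_1}\lesssim(l2^{-l})^{\alpha_1}\rho.\tag{4.6}$$

Each term of $E_j''$ has $\|b_\mu\|_2^2\le\|E_j'\|_2^2/k\lesssim l/n$. Because $D\in\mathcal R_{2m}$, all the $b_\mu$ lie in one space of dimension at most $(2m)^{d-1}$. Let $\beta_j(y)$ be the Euclidean norm of the values at $y$ of an orthonormal basis of this space. Then $\|\beta_j\|_2\lesssim1$ and $|b_\mu(y)|\le\|b_\mu\|_2\,\beta_j(y)$. Therefore

$$|E_j''(x,y)|\lesssim2^{j/2}\sqrt{l/n}\;\beta_j(y)=\sqrt l\,\rho\,w_j^{\frac12-\frac1p}\beta_j(y).$$

The set $V_j:=\{\beta_j>2^{-l}w_j^{-1/2}\}$ has measure $|V_j|\lesssim4^lw_j$. For $y\notin V_j$, we have $|E_j''|\lesssim\sqrt l\,2^{-l}\rho w_j^{-1/p}$. Also, (4.5) and $\|E_j''\|_2\le\|E_j\|_2$ show that $\min\{|E_j''|,h_j\}$ has $L^{t_0}$ norm $\lesssim\rho w_j^{1/t_0-1/p}$. Interpolating between these two bounds gives

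$$\|\min\{|E_j''|,h_j\}1_{\{y\notin V_j\}}\|_p\lesssim(\sqrt l\,2^{-l})^{1-t_0/p}\rho.\tag{4.7}$$

To make the sets disjoint, put

$$Z_j:=\bigcup_{j'\in J,\ w_{j'}<w_j}V_{j'},\qquad W_j:=V_j\setminus Z_j.$$

By the choice of $C_3$, $|Z_j|\lesssim4^l8^{-l}w_j=2^{-l}w_j$. Since $G_j$ is supported in a fixed cube, Hölder's inequality and (4.5) give

$$\|G_j1_{\{y\in Z_j\}}\|_p\lesssim|Z_j|^{\frac1p-\frac1{t_1}}\|G_j\|_{t_1}\lesssim2^{-l(\frac1p-\frac1{t_1})}\rho.\tag{4.8}$$

Adding (4.6)–(4.8) proves (4.4).

**Step 2.** *We have*

$$\min_{j\in J}\|F_j\|_p\lesssim2^{-cl}\rho+l^2(\sharp J)^{-2/\bar p}\|D\|_p.\tag{4.9}$$

Decompose $D$ by Lemma 2.5, and let $a$ run over the boundedly many one-dimensional factors that occur. Put

$$\delta_j:=\sum_a\|\Delta_ja\|_p,\qquad\Gamma:=\Big(\sum_a\sup_j|P_ja|\Big)^{\otimes(d-1)}.$$

By Lemma 1.1(iv), $\sum_j\delta_j^{\bar p}\lesssim1$ and $\|\Gamma\|_p\lesssim1$. To pass from $D_j$ to $E_j$, replace the projections in the $y$ coordinates one at a time. This gives the first of the following bounds, and the second is immediate from the definition of $\Gamma$:

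$$\|D_j-E_j\|_p\lesssim\|D\|_p\,\delta_j\sum_{j-l<j'\le j}\delta_{j'},\qquad\|E_j1_{\{y\in W_j\}}\|_p\lesssim\|D\|_p\,\delta_j\,\|\Gamma1_{W_j}\|_p.$$

Define $\gamma_j:=\sum_{j-l<j'\le j}\delta_{j'}+\|\Gamma1_{W_j}\|_p$, so that $\delta_j\le\gamma_j$. With (4.3) and (4.4), we get

$$\|F_j\|_p\lesssim2^{-cl}\rho+\gamma_j^2\|D\|_p\qquad(j\in J).$$

The $W_j$ are disjoint and $\bar p\ge p$, so $(\sum_{j\in J}\gamma_j^{\bar p})^{1/\bar p}\lesssim l$. Thus some $j\in J$ has $\gamma_j\lesssim l(\sharp J)^{-1/\bar p}$, which proves (4.9).

**Step 3.** Let $\varphi_1\ge\varphi_2\ge\cdots$ be the numbers $\|F_j\|_p$ in decreasing order. Among the levels carrying the $K$ largest, at least $K/(C_3l)$ are congruent modulo $C_3l$. By (4.9),

$$\varphi_K\lesssim2^{-cl}\rho+l^3K^{-2/\bar p}\|D\|_p\qquad\text{for every }l\ge1.$$

Since $p>1$, we can fix $\sigma$ with $1/p<\sigma<2/\bar p\le1$. Taking $l=\lceil c^{-1}\log_2(2K)\rceil$ gives

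$$\varphi_K\lesssim(\rho+\|D\|_p)K^{-\sigma}.$$

Choose $\theta\in(0,1)$ with $\sigma p(1-\theta)>1$. Then Lemma 2.4 yields

$$\Big\|\sum_jF_j\Big\|_p\lesssim\rho^\theta(\rho+\|D\|_p)^{1-\theta}.$$

Young's inequality for products, with a sufficiently small weight on the second factor, completes the proof. $\square$

*Proof of Theorem 1.2* We first bound $\Omega_n(f)$. Let $D\in\mathcal D_n$. For the coarse levels, (2.1) and the choice of $j_0$ give

$$\sum_{j<j_0}\sum_i\|\Delta_{j,i}D\|_p\lesssim\lambda2^{j_0d/2}\lesssim n^{-\alpha_1}.$$

For the fine levels, put $s':=s-d(\frac1r-\frac1p)_+$. Then $s'\ge\alpha_1$ if $p\le r$, and $s'\ge\alpha_3$ if $p>r$. Lemma 1.1(ii) and the compact support imply

$$\sum_{j>j_1}\sum_i\|\Delta_{j,i}f\|_p\lesssim2^{-j_1s'}\lesssim\rho_n.\tag{4.10}$$

Together with Proposition 4.1, summed over $i$, these bounds show that $\Omega_n(f)\lesssim\rho_n$.

On the event $\{f\in\mathcal C_n\}$, the difference $D:=\hat f_n^{\rm ad}-f$ belongs to $\mathcal D_n$ by Lemma 2.1. Pointwise,

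$$|\Delta_{j,i}D|\le\min\{|\Delta_{j,i}D|,|\Delta_{j,i}f|\}+\min\{|\Delta_{j,i}D|,|\Delta_{j,i}\hat f_n^{\rm ad}|\}.$$

Summing and using Lemma 1.1(iii), we obtain

$$\|D\|_p\le\Omega_n(f)+\Omega_n(\hat f_n^{\rm ad})+\tfrac12\|D\|_p.$$

Hence $\|D\|_p\le4\Omega_n(f)+2/n\lesssim\rho_n$ by (1.5).

The complementary event has probability $\lesssim n^{-p}$. On it the loss is bounded, because both functions are supported in $[-Q,Q]^d$ and bounded by $M$. This proves the theorem. $\square$

*Proof of Theorem 1.3* Fix $j$ with $2^j\le\lambda^{-2}$. The matrix $\hat B_{j,i}$ is the mean of $n$ independent copies of $\mathbf a\mathbf b^\top$, where $\mathbf a$ and $\mathbf b$ list the values of the two sides of $S^{j,i}$ at the coordinates of $\mathbf X_1$. We have $\|\mathbf a\|_2^2,\|\mathbf b\|_2^2\lesssim2^j$. The marginals of $f$ are bounded by $2QM$, so orthonormality gives $\|E\mathbf a\mathbf a^\top\|_{\rm op},\|E\mathbf b\mathbf b^\top\|_{\rm op}\lesssim1$. Thus Bernstein's inequality applies with $R\lesssim2^j$ and $\sigma^2\lesssim n2^j$. For a single entry it applies with $R\lesssim2^j$ and $\sigma^2\le nM$.

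For large $T'$, it follows that with probability $1-O(n^{-p})$ we have, simultaneously for all $j$ and $i$,

$$\|\hat B_{j,i}-B_{j,i}\|_{\rm op}\lesssim2^{j/2}\lambda\ \ (2^j\le\lambda^{-2}),\qquad\|\hat B_{j,i}-B_{j,i}\|_\infty\le T'\lambda\ \ (2^j\le\lambda^{-1}).$$

Work on this event. The matrix $B_{j,i}$ has rank at most $m$ and satisfies (1.6). The rank-$m$ truncation of $\hat B_{j,i}$ is therefore within $2\sqrt{2m}\,\|\hat B_{j,i}-B_{j,i}\|_{\rm op}$ of $B_{j,i}$ in Euclidean norm. Projection onto the convex set (1.6) does not increase this distance. So the final error matrix $\mathcal E$ satisfies

$$\|\mathcal E\|_2\lesssim2^{j/2}\lambda,\qquad\|\mathcal E\|_r\lesssim2^{-j(s+1-\frac2r)},\qquad\|\mathcal E\|_\infty\lesssim\lambda.$$

For $2^j>\lambda^{-1}$, the third bound follows from the second, because $s>2/r$. The first and third bounds give $\|\mathcal E\|_t\lesssim2^{j/t}\lambda$ for $t\ge2$.

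By Lemma 1.1(i), the corresponding error functions satisfy Lemma 2.3 with $\varepsilon=\lambda$. Each of the $O(\ln n)$ levels thus contributes at most a constant times $\lambda^{2\min\{\alpha_1,\alpha_2,\alpha_3\}}$ to the $L^p$ error. As in (4.10), the omitted levels contribute $\lesssim\lambda^{2s'}$, which is no larger.

Outside the event, the first constraint in (1.6) keeps the loss bounded. This completes the proof. $\square$
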